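# The Sensing Cost of Efficient Macro-Action Discovery in Tracking POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-of-information (VoI) macro-actions skip observations with bounded regret, but carry no guarantee on how many observations they keep. We determine how strong such a guarantee can be in finite tracking POMDPs, where actions affect rewards but not the dynamics or the sensor. The benchmark is the best fixed schedule of $m$ observations.

For every threshold, the VoI rule can either suffer constant regret or read all but one observation when a single read suffices. We give a randomized polynomial-time algorithm that comes within $\epsilon$ of the benchmark using $(m\log|\mathcal S|/\epsilon)^{O(\log m/\log\log m)}$ observations, whatever the horizon.

Our main result is that the exponent of the logarithm is optimal up to a constant factor, for each large fixed $m$ and each fixed $\epsilon<1/2$, provided $k$-Clique requires randomized time $n^{k^{\Omega(1)}}$. This lower bound allows arbitrary belief-dependent policies. It holds with two actions and a binary sensor, in models whose optimal closed-loop policy runs in polynomial time.

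## 1 Introduction

Flaspohler, Roy and Fisher [7] build macro-actions by acting in open loop whenever the next observation is worth at most a threshold $\tau$, and they bound the resulting regret. The purpose of a macro-action is to close the loop rarely, so one would also like to bound the number of observations used. If $m$ well-timed observations suffice for a task, how many must an efficient planner take?

We study tracking problems because closed-loop planning in them is easy: the agent filters and acts greedily. Any hardness therefore comes from discovering the macro-actions.

Let $N$ be the size of the model, and allow the planner time $N^B$. Suppose it must nearly match the best schedule of $m$ reads, where $m$ is large and fixed and $B$ lies between an absolute constant and a small power of $m$. Under the $k$-Clique assumption above, the best achievable number of reads is

$$(\log N)^{\Theta(\Lambda)},\qquad \Lambda=\frac{\log m}{\log(B\log m)}. \tag{1}$$

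With unlimited time, $m$ reads suffice, so this overhead is entirely computational. The upper bound in Eq. 1 is unconditional.

Section 2 discusses earlier work. Section 3 defines the problem and shows that VoI thresholding has no useful sensing guarantee. Section 4 presents the algorithm. Section 5 states both bounds and proves them.

## 2 Related Work

Laouar, Ho and Sunberg [13] extend VoI thresholding to tree search, and Kong and Indelman [9] give performance bounds for open-loop simplifications. As in [7], their guarantees concern value rather than the number of observations. Krishnamurthy [11] derives the structure of optimal sampling policies for change detection.

The closest work is by Krause and Guestrin [10]. They optimize observation times exactly for a Markov chain when each selected observation reveals the state, and they prove hardness for polytrees. A hidden Markov model with selectable emissions lies between these two cases, since an emission need not separate past from future. Greedy guarantees based on submodularity [19] do not apply, because observations can be useless separately and decisive together. We know of no earlier horizon-free sensing guarantee for arbitrary hidden Markov models and rewards.

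Our algorithm combines three familiar ideas: Le Cam's comparison of experiments [14], the entropy argument of correlation rounding [18], and recursive greedy selection [5, 6].

Our lower bound starts from Lin's threshold graphs [15] and the linear-dependence gadget of Bhattacharyya et al. [3]. We analyze that gadget with a random threshold graph. We then nest it, as in secret sharing [2], inside a process with few states. Near-logarithmic gaps were recently proved for parameterized set cover [8, 16]. Nesting in time gives gaps that exceed every fixed power of the logarithm. We do not use the Exponential Time Hypothesis, whose refutation has been announced [17].

## 3 Planning Preliminaries

A *tracking POMDP* has finite state, action and observation spaces $\mathcal S,\mathcal A,\mathcal Z$ and a horizon $H$, with $|\mathcal S|,H\ge2$. The state starts at $X_0\sim b_0$. For $t=1,\dots,H$,

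$$X_t\sim T_t(\cdot\mid X_{t-1}),\qquad Z_t\sim O_t(\cdot\mid X_t).$$

At time $t$, a policy uses its earlier reads to decide whether to read $Z_t$. It then selects $a_t$ and earns an unobserved reward $R_t(X_t,a_t)\in[0,c_t]$, where $\sum_t c_t\le1$. This normalization covers terminal, average and discounted rewards. The actions between consecutive reads form an open-loop macro-action.

The model is given by rational tables of total size $N\ge H$. Putting the clock in the state makes it time-homogeneous at polynomial cost. Logarithms are to base 2.

A *schedule* is a fixed set $U$ of read times. Its value is

$$V(U)=\sum_t v_t(U),\qquad v_t(U)=\mathbb E\max_a\mathbb E\big[R_t(X_t,a)\mid Z_{U\cap[1,t]}\big]. \tag{2}$$

Each $v_t$ is monotone in $U$, and filtering attains $V(U)$ in polynomial time. Let $V_m=\max_{|U|\le m}V(U)$.

An *$(m,\epsilon)$-discovery algorithm with $M$ reads* outputs, with probability at least $2/3$, a policy that has value at least $V_m-\epsilon$ and makes at most $M$ reads in expectation. The policy may be randomized and history-dependent. The algorithm's running time includes executing one episode.

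The VoI recursion of [7] compares the values of reading and skipping, each followed by the same recursion. It skips when the difference is at most $\tau$.

**Proposition 3.1** *For each $H\ge3$ there is an eight-state tracking POMDP with $V_1=1$ on which the exactly evaluated VoI recursion makes $H-1$ reads if $0\le\tau<1/2$, and has regret $1/2$ if $\tau\ge1/2$.*

*Proof.* The agent earns 1 for guessing a uniform bit $\sigma$ at time $H$. Let $Z_1=\sigma$, and let $Z_2,\dots,Z_H$ be uniform bits conditioned to have parity $\sigma$. The state stores $\sigma$, the running parity and the current bit.

All values in the recursion lie in $[1/2,1]$, so a threshold $\tau\ge1/2$ never reads. Now let $\tau<1/2$ and suppose $Z_1$ was skipped. Skipping any further bit gives value $1/2$. By backward induction, an agent that has read every bit since time 2 keeps reading and obtains value 1. Both choices at time 1 therefore have value 1, so $Z_1$ is skipped. □

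## 4 Macro-action Generation

The algorithm works upward from short time intervals. For each interval, it builds one schedule that can stand in for every small schedule on that interval. The rewards enter only at the end.

For an interval $I=(a,b]$, let $Y_I=(X_a,X_b)$. For $U,C\subseteq I$, define

$$g_I(U,C)=\mathbb E\,\big\|P(Y_I\mid Z_U,Z_C)-P(Y_I\mid Z_U)\big\|_{TV}. \tag{3}$$

Both $g_I$ and $V$ can be estimated by sampling trajectories and computing posteriors. Algorithm 1 uses $g_I$ to compress a list of schedules into one.

**Algorithm 1** Cover

```
Input: interval I, a list of subsets of I, tolerance δ
U = ∅
while some listed C has estimated g_I(U,C) > 3δ/4 do   // accuracy δ/4
    U = U ∪ C
end while
return U
```

Fix integers $K\ge2$ and $D\ge1$, and put

$$G=\lceil H^{1/D}\rceil,\qquad J=\lfloor\log_Km\rfloor+1,\qquad \delta=\frac{\epsilon}{2(2K)^{D+J}}. \tag{4}$$

The *height* of $I$ is the least $d\ge0$ with $|I|\le G^d$, so it is at most $D$. An interval of height $d\ge1$ is cut into at most $G$ consecutive *cells* of length $G^{d-1}$, the last possibly shorter. A *split* marks at most $K-1$ cells. The maximal intervals left unmarked are its *gaps*, and there are at most $K$ of them.

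**Algorithm 2** Schedule Construction

```
Input: tracking POMDP, m, ε, K, D
U(I,0) = ∅ for every interval I
for ℓ = 1,...,J do
    for each interval I, in order of increasing length, do
        if |I| = 1 then U(I,ℓ) = I
        else
            for each split of I, list the union of U(I',ℓ) over its
                marked cells I' and U(I',ℓ-1) over its gaps I'
            U(I,ℓ) = Cover(I, list, δ)
        end if
    end for
end for
F = ∅
while some C = U((0,s],J) has estimated V(F∪C) - V(F) > 3ε/(8m) do
    F = F ∪ C                                    // accuracy ε/(8m)
end while
return F
```

## 5 Analysis

The two theorems below are unconditional. The following assumption is needed only to turn the second into a lower bound. It is much weaker than the usual conjecture that $k$-Clique needs time $n^{\Omega(k)}$.

**Assumption 5.1** *There is $\alpha\in(0,1]$ such that, for all large $k$, no bounded-error randomized algorithm detects $k$-cliques in $n$-vertex graphs in time $O(n^{k^\alpha})$.*

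**Theorem 5.2** *There is an absolute constant $B_0$ with the following property. For $B_0\le B\le m$ and $\epsilon\in(0,1)$, tracking POMDPs have an $(m,\epsilon)$-discovery algorithm that runs in time $O(N^B\epsilon^{-B_0})$ and makes $(m\log|\mathcal S|/\epsilon)^{O(\Lambda)}$ reads. For fixed $m,B,\epsilon$, the number of reads is $O((\log|\mathcal S|)^{6\Lambda})$.*

**Theorem 5.3** *Fix $\epsilon\in(0,1/2)$, $B\ge1$, and integers $j\ge1$, $k\ge3$ and $m\ge(3k^4)^j$. Suppose an $(m,\epsilon)$-discovery algorithm runs in time $O(N^B)$ with $o((\log N)^j)$ reads, even if only on tracking POMDPs with $|\mathcal A|=|\mathcal Z|=2$ and $V_m=1$. Then $k$-Clique has a randomized algorithm running in time $O(n^{26jB})$.*

For fixed $\epsilon\in(0,1/2)$, let $e(m,B)$ be the infimum of the exponents $e$ for which discovery in tracking POMDPs is possible in time $O(N^B)$ with $O((\log N)^e)$ reads. The implied constants may depend on $m,B,\epsilon$.

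**Corollary 5.4** *Under Assumption 5.1, for all large $m$ and all $B_0\le B\le m^{\alpha/10}$,*

$$\frac{\alpha}{10}\,\Lambda\ \le\ e(m,B)\ \le\ 6\Lambda. \tag{5}$$

*In particular, $e(m,B)=\Theta(\log m/\log\log m)$ for each fixed $B\ge B_0$.*

Sections 5.1–5.3 prove the lower bound. Sections 5.4–5.6 prove the upper bound.

### 5.1 Encoding a Clique as a Short Parity

Fix $k\ge3$, let $n\to\infty$, and put $L=\lfloor\log n\rfloor$ and $h=n^5$.

**Lemma 5.5** *From an $n$-vertex graph, one can construct in randomized time $O(n^9)$ vectors $u_1,\dots,u_h\in\mathbb F_2^{n^3}$ and bits $y_1,\dots,y_h$ such that, with probability $1-o(1)$:*

*(a) If the graph has a $k$-clique, some $Q\subseteq[h]$ with $|Q|\le3k^4$ has $\sum_Qu_i=0$ and $\sum_Qy_i=1$.*

*(b) Otherwise, every $Q$ with $|Q|\le L$ and $\sum_Qu_i=0$ has $\sum_Qy_i=0$.*

*Proof.* Put $s=\binom k2$ and $r=2(2k+1)(k+1)$, so that $rs\le3k^4$. Create $n$ *hubs*. Link each vertex to each hub independently with probability $p=n^{-2/(2k+1)}$.

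Let $q\in[n^2,2n^2)$ be a power of two. Identify the graph's edges with distinct elements of $\mathbb F_q$, and likewise the hubs. Consider vectors with a block of $r-1$ coordinates for each edge and a block of $s-1$ coordinates for each hub. Whenever both ends of an edge $f$ are linked to a hub $w$, define $v_{f,w}$ to equal

$$(1,w,\dots,w^{r-2})\ \text{ in block } f,\qquad (1,f,\dots,f^{s-2})\ \text{ in block } w,$$

and zero elsewhere.

**With a clique.** Fix a $k$-clique. Its number of common hubs is binomial with mean $np^k=n^{1/(2k+1)}$, so it is at least $r$ with probability $1-o(1)$. Choose $r$ such hubs. Their $r$ vectors $(1,\dots,w^{r-2})$ have a nontrivial linear dependence $(\beta_w)$. The $s$ vectors $(1,\dots,f^{s-2})$ of the clique's edges have one as well, say $(\eta_f)$. Checking each block gives

$$\sum_{f,w}\eta_f\beta_w\,v_{f,w}=0. \tag{6}$$

This is a nontrivial dependence with at most $rs$ terms.

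**Without a clique.** We show that, with probability $1-o(1)$, any $L$ or fewer of the $v_{f,w}$ are independent. Take a dependence with at most $L$ terms, all with nonzero coefficients. By the Vandermonde determinant, each edge that occurs does so with at least $r$ hubs. Likewise, each hub that occurs does so with at least $s$ edges. Since there is no $k$-clique, $s$ edges span at least $k+1$ vertices.

The vertex–hub links used by the dependence therefore form a bipartite graph with $z\le2L$ links, vertex degrees at least $r$, and hub degrees at least $k+1$. It has at most $\kappa z$ nodes, where

$$\kappa=\frac1r+\frac1{k+1}=\frac2{2k+1}-\frac1r<1.$$

Choosing first the nodes and then the links, the probability that such a graph exists is at most

$$\sum_{z=1}^{2L}(2n)^{\kappa z}\,z^{2z}\,p^z\ \le\ \sum_{z\ge1}\big(8L^2n^{-1/r}\big)^z=o(1). \tag{7}$$

**Passing to bits.** Draw independent uniform elements $\theta_{f,w}\in\mathbb F_q$. For each defined $v_{f,w}$ and each $\zeta\in\mathbb F_q\setminus\{0\}$, create an index $i=(f,w,\zeta)$. Let $u_i$ be $\zeta v_{f,w}$ written in a basis over $\mathbb F_2$, and let $y_i=\operatorname{Tr}(\zeta\theta_{f,w})$. For large $n$, there are at most $n^5$ indices and $n^3$ coordinates. Pad both with zeros.

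For (a), $\sum\eta_f\beta_w\theta_{f,w}$ is nonzero with probability $1-1/q$. Rescale Eq. 6 so that this sum has trace 1. Its nonzero terms give $Q$.

For (b), group the indices of $Q$ by $(f,w)$ and add their values of $\zeta$. By independence, each group sums to zero. The trace is additive, so $\sum_Qy_i=0$. □

### 5.2 Nesting the Construction in Time

We will mask a bit using a random vector $\rho\in\mathbb F_2^{n^3}$. A uniform vector would need too many states, so we use a small-bias distribution.

Alon, Goldreich, Håstad and Peralta [1] give, for all $d$ and $\ell$, an explicit multiset of $2^{2\ell}$ vectors in $\mathbb F_2^d$ on which every nontrivial character has mean at most $d/2^\ell$ in absolute value. We can thus draw $\rho$ from at most $4n^{10}$ seeds, with

$$\big|\mathbb E(-1)^{\langle\rho,u\rangle}\big|\le n^{-2}\qquad\text{for all }u\ne0. \tag{8}$$

Take the $h$-ary tree of depth $j$. Give its root a uniform bit $\sigma$, and give each internal node $x$ an independent seed $\rho_x$. The bit at the $i$-th child of $x$ is

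$$\sigma_{xi}=\langle\rho_x,u_i\rangle+y_i\,\sigma_x. \tag{9}$$

Time runs through the $H=h^j$ leaves from left to right, and the observation is the bit at the current leaf. The agent earns 1 for guessing $\sigma$ at time $H$.

The state consists of $\sigma$ and the $j$ seeds on the path to the current leaf. A transition redraws the seeds of newly entered nodes. This defines a tracking POMDP with $|\mathcal S|\le2(4n^{10})^j$. For large $n$, its tables have size $N\le n^{26j}$ and can be written in time $O(n^{26j})$.

In case (a) of Lemma 5.5, summing Eq. 9 over $Q$ gives $\sum_{i\in Q}\sigma_{xi}=\sigma_x$. The leaves in $Q^j$ therefore have parity $\sigma$, so $V_m=1$ for $m\ge(3k^4)^j$.

**Lemma 5.6** *In case (b) of Lemma 5.5, every policy that always makes fewer than $L^j$ reads has value at most $1/2+o(1)$.*

*Proof.* By conditioning on its random choices, we may take the policy to be deterministic.

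**One level.** Consider a decision tree that queries at most $L$ of the root's child bits. We use the standard Fourier argument for decision trees [12]. A leaf with query set $Q$ and answers $(z_i)$ has probability, given $\sigma$,

$$2^{-|Q|}\sum_{W\subseteq Q}(-1)^{\sum_W(z_i+y_i\sigma)}\ \mathbb E(-1)^{\langle\rho,\sum_Wu_i\rangle}. \tag{10}$$

By (b), the terms with $\sum_Wu_i=0$ do not depend on $\sigma$. By Eq. 8, the remaining terms change this probability by at most $2n^{-2}$ when $\sigma$ changes. There are at most $2^L\le n$ leaves, so the two transcript laws are within $1/n$ in total variation. The same bound holds for randomized decision trees, by averaging.

**Induction on depth.** Let $\Delta_d$ be the largest total variation distance between the transcript laws for root bits 0 and 1, over policies limited to fewer than $L^d$ reads in a tree of depth $d$. Then $\Delta_0=0$.

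Fix such a policy at depth $d\ge1$. Each child of the root occupies a contiguous time window. Given the child bits, these windows are independent copies of the depth-$(d-1)$ process.

Define a simulator that handles each window as follows. It answers the first $L^{d-1}-1$ reads as though the child bit were 0. If another read is requested, it queries the true child bit. It then answers from the conditional law given that bit and its previous answers in the window. If this conditioning is impossible, it answers 0.

Condition on all child bits and on the transcript before a window. The real and simulated laws of the first $L^{d-1}-1$ answers in that window differ by at most $\Delta_{d-1}$. Later answers follow the same conditional law in both. The two can therefore be coupled throughout the window with failure probability at most $\Delta_{d-1}$.

Fewer than $L^d$ windows are read, so the complete transcripts differ by at most $L^d\Delta_{d-1}$ for either root bit. Each query by the simulator accounts for at least $L^{d-1}$ reads, so it makes fewer than $L$ queries. The one-level bound gives

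$$\Delta_d\le\frac1n+2L^d\Delta_{d-1}. \tag{11}$$

Expanding this recursion gives $\Delta_j\le(3L^j)^j/n=o(1)$. The probability of guessing $\sigma$ is at most $(1+\Delta_j)/2$. □

### 5.3 The Lower Bound

*Proof of Theorem 5.3.* Given a graph, construct the POMDP of Section 5.2 and run the discovery algorithm. Truncate its policy so that it makes fewer than $L^j$ reads. Enforce the stated time bound, using a default guess if it is exceeded.

If the graph has a $k$-clique, then $V_m=1$ with probability $1-o(1)$. When discovery succeeds, its policy makes $o(L^j)$ expected reads, because $\log N\le26j\log n$. By Markov's inequality, the truncated policy has value at least $1-\epsilon-o(1)$.

If the graph has no $k$-clique, then with probability $1-o(1)$, Lemma 5.6 bounds the value by $1/2+o(1)$, whatever policy is returned.

Since $\epsilon<1/2$, a constant number of simulated episodes separates the two values. A constant number of repetitions gives bounded error. The total time is $O(n^{26jB})$. □

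*Proof of Corollary 5.4.* The upper bound is Theorem 5.2. For the lower bound, put

$$x=B\log m,\qquad j=\lfloor\alpha\Lambda/5\rfloor,\qquad k=\lceil(26x)^{1/\alpha}\rceil.$$

For large $m$ we have $x\le m^{\alpha/5}$. Hence $\alpha\Lambda/5\ge1$ and $j\ge\alpha\Lambda/10$. Also $3k^4\le x^{5/\alpha}$ for large $m$, so $(3k^4)^j\le x^\Lambda=m$. Finally, $26jB\le26x\le k^\alpha$. If $e(m,B)<j$, Theorem 5.3 would therefore contradict Assumption 5.1. □

### 5.4 Simulating One Schedule with Another

For $U,Q\subseteq I$, define a prior-weighted version of Le Cam's deficiency:

$$d_I(U,Q)=\min\big\|\operatorname{Law}(Y_I,Z_Q)-\operatorname{Law}(Y_I,\tilde Z_Q)\big\|_{TV}. \tag{12}$$

The minimum is over randomized maps that produce $\tilde Z_Q$ from $Z_U$ alone, that is, over garblings in the sense of Blackwell [4].

**Lemma 5.7** *The following properties hold.*

*(a) $d_I(U,Q)\le d_I(U,C)+d_I(C,Q)$ for $U,C,Q\subseteq I$.*

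*(b) If the $I_i$ are disjoint nonempty subintervals of $I$ and $U_i,Q_i\subseteq I_i$, then $d_I(\bigcup U_i,\bigcup Q_i)\le\sum_id_{I_i}(U_i,Q_i)$.*

*(c) If $U,Q\subseteq I=(0,s]$ and $t\ge s$, then $v_t(U)\ge v_t(Q)-c_t\,d_I(U,Q)$.*

*Proof.* For (a), compose the two maps. A randomized map cannot increase total variation.

For (b), apply the optimal maps independently, and condition on the states at all endpoints of $I$ and the $I_i$. By the Markov property, the observation blocks are then independent, and the law of block $i$ depends only on $Y_{I_i}$. The distance between product measures is at most the sum of the distances between their factors. Average over the endpoint states and discard all of them except $Y_I$.

For (c), apply the optimal decision rule for $Z_Q$ to $\tilde Z_Q$. Given $X_s$, the state $X_t$ is independent of both $Z_Q$ and $\tilde Z_Q$. The laws of $(X_t,Z_Q)$ and $(X_t,\tilde Z_Q)$ thus differ by at most $d_I(U,Q)$, and the reward lies in $[0,c_t]$. □

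Until Section 5.6, we assume that every estimate has its stated accuracy. Put $\lambda=\lceil4\ln|\mathcal S|/\delta^2\rceil$.

**Lemma 5.8** *Algorithm 1 returns a union $U$ of at most $\lambda$ listed sets, and $d_I(U,C)\le\delta$ for every listed $C$.*

*Proof.* An accepted set has $g_I(U,C)>\delta/2$. By Pinsker's and Jensen's inequalities, adding it reduces the conditional entropy of $Y_I$ given $Z_U$ by at least $2g_I(U,C)^2>\delta^2/2$ nats. That entropy starts at no more than $2\ln|\mathcal S|$, which bounds the number of additions.

At termination, $g_I(U,C)\le\delta$ for every listed $C$. Draw $\tilde Z_C$ from $P(Z_C\mid Z_U)$. The laws of $(Y_I,Z_U,Z_C)$ and $(Y_I,Z_U,\tilde Z_C)$ are at distance exactly $g_I(U,C)$, so $d_I(U,C)\le\delta$. □

### 5.5 Schedule Size and Regret

**Lemma 5.9** *Let $I$ have height $d$, and let $0\le\ell\le J$. Then $|U(I,\ell)|\le(2K\lambda)^{d+\ell}$, and every $Q\subseteq I$ with $|Q|<K^\ell$ satisfies*

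$$d_I\big(U(I,\ell),Q\big)\le(2K)^{d+\ell}\delta. \tag{13}$$

*Proof.* We use induction on $d+\ell$. If $\ell=0$, both sets are empty. If $d=0$ and $\ell\ge1$, then $U(I,\ell)=I$ is a single time. Both claims hold in these cases.

Otherwise, each listed set is a union of at most $2K-1$ schedules, each with a smaller value of $d+\ell$. Lemma 5.8 then gives the size bound.

For Eq. 13, order the elements of $Q$ by time. Mark each cell that contains an element whose rank is divisible by $K^{\ell-1}$. At most $K-1$ cells are marked, and each gap contains fewer than $K^{\ell-1}$ elements of $Q$. Let $C$ be the set listed for this split. By induction and Lemma 5.7(b),

$$d_I(C,Q)\le(2K-1)(2K)^{d+\ell-1}\delta.$$

By Lemmas 5.8 and 5.7(a), replacing $C$ with $U(I,\ell)$ adds at most $\delta$. □

**Lemma 5.10** *Algorithm 2 returns a schedule $F$ with $V(F)\ge V_m-\epsilon$ and*

$$|F|\le\frac{4m}{\epsilon}(2K\lambda)^{D+J}. \tag{14}$$

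*Proof.* Each addition to $F$ raises its value by more than $\epsilon/(4m)$. Values lie in $[0,1]$, so Lemma 5.9 gives Eq. 14. At termination, no candidate raises the value by more than $\epsilon/(2m)$.

Let $Q=\{s_1<\dots<s_{m'}\}$ with $m'\le m$. Put $s_{m'+1}=H+1$ and $C_i=U((0,s_i],J)$. For $t<s_1$, monotonicity gives $v_t(Q)\le v_t(F)$. For $s_i\le t<s_{i+1}$, only $Q\cap(0,s_i]$ has been read. Since $m<K^J$, Lemmas 5.9 and 5.7(c), together with Eq. 4, give

$$v_t(Q)\le v_t(C_i)+c_t\epsilon/2\le v_t(F\cup C_i)+c_t\epsilon/2.$$

Every difference $v_t(F\cup C_i)-v_t(F)$ is nonnegative. Summing over $t$ therefore yields

$$V(Q)-V(F)\le\frac\epsilon2+\sum_{i=1}^{m'}\big(V(F\cup C_i)-V(F)\big)\le\epsilon.\qquad\square$$

### 5.6 Algorithmic Complexity

*Proof of Theorem 5.2.* If $m\ge H$, read everything. Otherwise, put $x=B\log m$ and choose

$$D=\lceil\Lambda\rceil,\qquad K=\lfloor B/2\rfloor D.$$

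Since $B\le m$, we have $\Lambda\ge1/2$ and so $D\le2\Lambda$. Since $B\Lambda=x/\log x$, a large enough $B_0$ ensures $\sqrt x\le K\le x/2$. It follows that

$$J\le2\Lambda+1,\qquad D+J\le6\Lambda,\qquad 1/\delta\le2x^{6\Lambda}/\epsilon=2m^6/\epsilon. \tag{15}$$

Substituting into Eq. 14 gives both bounds on the number of reads.

There are at most $H^2J$ calls to Algorithm 1. Each makes at most $\lambda+1$ passes through a list of at most $(G+1)^K\le3^KH^{K/D}$ sets. Here $K/D\le B/2$. For large $B_0$, we also have $3^K\le3^{B\Lambda}\le m^{B/4}\le H^{B/4}$. The final loop needs $O(Hm/\epsilon)$ further estimates.

Each estimate averages bounded quantities that the forward algorithm computes from a sampled trajectory. Use fresh samples each time. By Hoeffding's inequality and a union bound, $\operatorname{poly}(N/\epsilon)$ samples per estimate make all of them accurate with probability at least $2/3$. Abort if a loop exceeds its proved bound.

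The total time, including execution, is $H^{3B/4}(N/\epsilon)^{O(1)}$ with an absolute constant in the exponent. This is $O(N^B\epsilon^{-B_0})$ when $B_0$ is large enough. □

## 6 Conclusion

In tracking POMDPs, a regret guarantee relative to the best $m$-read schedule can be paired with a sensing guarantee that does not depend on the horizon. Under Assumption 5.1, the best such guarantee in polynomial time is a power of the logarithm with exponent $\Theta(\log m/\log\log m)$.

The lower bound carries over to general POMDPs and to belief-dependent benchmarks, since they include our hard instances. The matching upper bound needs action-independent dynamics and sensing, and a fixed-schedule benchmark.

A deterministic belief-dependent policy with at most $m$ reads and $|\mathcal Z|\ge2$ uses fewer than $|\mathcal Z|^m$ distinct read times. Theorem 5.2 with that larger budget therefore still gives a horizon-free guarantee against such policies. We have not determined the optimal exponent for this stronger benchmark.

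## References

[1] Alon, N., Goldreich, O., Håstad, J., Peralta, R.: Simple constructions of almost k-wise independent random variables. Random Structures & Algorithms **3**(3) (1992)

[2] Benaloh, J., Leichter, J.: Generalized secret sharing and monotone functions. In: CRYPTO (1988)

[3] Bhattacharyya, A., Bonnet, É., Egri, L., Ghoshal, S., Karthik C. S., Lin, B., Manurangsi, P., Marx, D.: Parameterized intractability of even set and shortest vector problem. Journal of the ACM **68**(3) (2021)

[4] Blackwell, D.: Equivalent comparisons of experiments. Annals of Mathematical Statistics **24**(2) (1953)

[5] Charikar, M., Chekuri, C., Cheung, T., Dai, Z., Goel, A., Guha, S., Li, M.: Approximation algorithms for directed Steiner problems. Journal of Algorithms **33**(1) (1999)

[6] Chekuri, C., Pál, M.: A recursive greedy algorithm for walks in directed graphs. In: FOCS (2005)

[7] Flaspohler, G., Roy, N., Fisher III, J.W.: Belief-dependent macro-action discovery in POMDPs using the value of information. In: NeurIPS (2020)

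[8] Guruswami, V., Ren, X.: Almost optimal FPT inapproximability for k-SetCover. arXiv:2609.19685 (2026)

[9] Kong, D., Indelman, V.: Open-loop POMDP simplification and safe skipping of replanning with formal performance guarantees. arXiv:2604.01352 (2026)

[10] Krause, A., Guestrin, C.: Optimal value of information in graphical models. Journal of Artificial Intelligence Research **35** (2009)

[11] Krishnamurthy, V.: When to look at a noisy Markov chain in sequential decision making if measurements are costly? arXiv:1208.3291 (2012)

[12] Kushilevitz, E., Mansour, Y.: Learning decision trees using the Fourier spectrum. SIAM Journal on Computing **22**(6) (1993)

[13] Laouar, Z., Ho, Q.H., Sunberg, Z.: Leveraging the value of information in POMDP planning. In: ICAPS (2026)

[14] Le Cam, L.: Sufficiency and approximate sufficiency. Annals of Mathematical Statistics **35**(4) (1964)

[15] Lin, B.: The parameterized complexity of the k-biclique problem. Journal of the ACM **65**(5) (2018)

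[16] Lin, B., Zheng, X.: Near-logarithmic inapproximability of parameterized set cover. arXiv:2609.19623 (2026)

[17] OpenAI: The Exponential Time Hypothesis is false. Preprint (2026)

[18] Raghavendra, P., Tan, N.: Approximating CSPs with global cardinality constraints using SDP hierarchies. In: SODA (2012)

[19] Williams, J.L., Fisher III, J.W., Willsky, A.S.: Performance guarantees for information theoretic active inference. In: AISTATS (2007)
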